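# A short proof of the CONE bound on the optimal F-measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a direct proof of the bound on the optimal F-measure that underlies the **CONE** algorithm of Bascol et al. The proof evaluates one affine function at two points. It needs no preliminary lemma and treats the binary and multiclass settings together. It also lowers the factor $\sqrt2$ of the original bound to $1$, and the factor $\sqrt L$ for $L$ classes to $\sqrt{L-1}$. The binary constant is optimal.

**Keywords:** F-measure, Cost-Sensitive Learning, Theory.

## 1 Introduction

The $F_\beta$-measure summarizes precision and recall in one number and is a standard criterion when a class is rare. It is a ratio rather than an average of losses, so ordinary learning algorithms do not optimize it directly.

Two families of reductions are relevant here. The first learns a score and then tunes a threshold [KD15]. The second solves several cost-sensitive problems, with costs taken from a grid [PUG14] or chosen adaptively [BEF⁺18, BEF⁺19, MMZ25]. Within the second family, [PUG14] bounds the F-measure lost through inexact costs and an inexact learner. The main theorem of [BEF⁺18] sharpens that bound and determines the slope of the cones used by **CONE**. The later paper [BEF⁺19] obtains tighter, asymmetric cones, and is the closest work to ours.

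This paper concerns the proof of the main theorem of [BEF⁺18]. We make three contributions:

- we prove the theorem, with a smaller constant, directly from its hypotheses;
- we recover the computable form of its slope from the vertices of a polygon;
- we show that the new binary constant cannot be lowered.

The earlier proofs are already elementary. Our simplification removes their intermediate steps and does not introduce a new principle. In particular, viewing each feasible point as an affine function of a parameter is classical in fractional programming [Din67, Sch76].

Section 2 fixes the notation and states the result to be proved. Section 3 gives the proof and compares it with earlier ones. Section 4 presents an equality case, and Section 5 concludes.

## 2 Notations and context

Fix $\beta>0$, a sample with $L\ge2$ classes, and a nonempty family $\mathcal H$ of classifiers. The error profile $\mathbf E(h)$ lists the proportions of each type of error made by $h$. Let $\mathcal E(\mathcal H)$ be the closure of the set of these profiles. It is compact, and its elements have nonnegative coordinates.

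In both settings below, $P>0$ is the proportion of positive examples, and a profile $\boldsymbol e$ has a proportion $\mathtt{FN}(\boldsymbol e)\le P$ of false negatives and a proportion $\mathtt{FP}(\boldsymbol e)$ of false positives. Put $d(\boldsymbol e)=\mathtt{FP}(\boldsymbol e)-\mathtt{FN}(\boldsymbol e)$. The F-measure is

$$F(\boldsymbol e)=\frac{(1+\beta^2)(P-\mathtt{FN}(\boldsymbol e))}{D(\boldsymbol e)},\qquad D(\boldsymbol e)=(1+\beta^2)P+d(\boldsymbol e)\ \ge\ \beta^2P. \tag{1}$$

The cost vector $a(s)$ charges $1+\beta^2-s$ for a false negative and $s$ for a false positive, that is,

$$\langle a(s),\boldsymbol e\rangle=(1+\beta^2)\,\mathtt{FN}(\boldsymbol e)+s\,d(\boldsymbol e). \tag{2}$$

Let $\boldsymbol e^\star$ maximize $F$ on $\mathcal E(\mathcal H)$, and let $t^\star=F(\boldsymbol e^\star)$. Thus $a(t^\star)$ is the vector called $\boldsymbol a^\star$ in [BEF⁺18].

### 2.1 The binary classification setting

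Here $L=2$ and $\boldsymbol e=(e_1,e_2)$, with $\mathtt{FN}(\boldsymbol e)=e_1$ and $\mathtt{FP}(\boldsymbol e)=e_2$. We write $N=1-P$, so that $e_2\le N$.

### 2.2 The multiclass classification setting

For the micro F-measure, class 1, of proportion $P_1$, acts as the negative class, and $P=1-P_1$. A profile $\boldsymbol e\in\mathbb R^{2L}$ has $\mathtt{FP}(\boldsymbol e)=e_1$ and $\mathtt{FN}(\boldsymbol e)=\sum_{k=2}^Le_{2k-1}$. Its other coordinates carry no cost.

### 2.3 Base Results

Theorem 1 of [BEF⁺18] concerns the profile $\boldsymbol e=\mathbf E(h)$ of a classifier trained with costs $a(t)$. Its hypotheses, inherited from [PUG14], involve two constants $\Phi>0$ and $\varepsilon_1\ge0$.

**(A)** For all $\boldsymbol u,\boldsymbol v\in\mathcal E(\mathcal H)$ with $F(\boldsymbol v)>F(\boldsymbol u)$,

$$F(\boldsymbol v)-F(\boldsymbol u)\le\Phi\,\langle a(F(\boldsymbol v)),\boldsymbol u-\boldsymbol v\rangle.$$

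**(B)** For all $\boldsymbol u\in\mathcal E(\mathcal H)$,

$$\langle a(t),\boldsymbol e\rangle\le\langle a(t),\boldsymbol u\rangle+\varepsilon_1.$$

A further condition, $\|a(t)-a(t^\star)\|_2\le\varepsilon_0$, only names the error in the costs, and we will not need it. Define

$$M'=\sup\{\|\boldsymbol u\|_2:\ \boldsymbol u\in\mathcal E(\mathcal H),\ F(\boldsymbol u)>F(\boldsymbol e)\},$$

with $M'=0$ if the set is empty. In the binary setting, the conclusion of [BEF⁺18] is

$$F(\boldsymbol e^\star)\le F(\boldsymbol e)+\Phi\left(\sqrt2\,(\|\boldsymbol e\|_2+M')\,|t-t^\star|+\varepsilon_1\right). \tag{3}$$

The multiclass version has $\sqrt L$ in place of $\sqrt2$.

## 3 Contributions

Section 3.1 contains the whole proof of (3). Section 3.2 supplies values for $\Phi$ and $M'$, which are needed only to evaluate the bound. Neither section relies on a result from the cited papers.

### 3.1 A direct proof of the bound

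**Theorem 1.** *Let $t\in\mathbb R$ and $\boldsymbol e\in\mathcal E(\mathcal H)$, and assume (A) and (B). Then*

$$F(\boldsymbol e^\star)\le F(\boldsymbol e)+\Phi\left(\sqrt{L-1}\,(\|\boldsymbol e\|_2+M')\,|t-t^\star|+\varepsilon_1\right). \tag{4}$$

*In particular, (3) and its multiclass version hold.*

**Proof.** We may assume $F(\boldsymbol e)<F(\boldsymbol e^\star)$, so that $\|\boldsymbol e^\star\|_2\le M'$. By (2), the cost gap

$$\Delta(s)=\langle a(s),\boldsymbol e-\boldsymbol e^\star\rangle$$

is affine in $s$, with slope $d(\boldsymbol e)-d(\boldsymbol e^\star)$. Every profile satisfies $|d(\boldsymbol u)|\le\sqrt{L-1}\,\|\boldsymbol u\|_2$, because $d(\boldsymbol u)$ is the difference of two nonnegative sums, each of at most $L-1$ coordinates. Hence

$$\Delta(t^\star)\le\Delta(t)+\sqrt{L-1}\,(\|\boldsymbol e\|_2+M')\,|t-t^\star|.$$

Finally, $F(\boldsymbol e^\star)-F(\boldsymbol e)\le\Phi\,\Delta(t^\star)$ by (A), and $\Delta(t)\le\varepsilon_1$ by (B). □

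In the binary setting, the estimate on $d$ is just $|u_2-u_1|\le\max(u_1,u_2)\le\|\boldsymbol u\|_2$.

### 3.2 Explicit values for the constants

Condition (A) is a hypothesis of the original theorem. For completeness, we verify it with the value of $\Phi$ found in [PUG14]. This calculation is known; see [KD15, Section 4].

**Proposition 1.** *In both settings, (A) holds with $\Phi=1/(\beta^2P)$.*

**Proof.** Equations (1) and (2) give, for every profile $\boldsymbol u$ and every $s$,

$$\langle a(s),\boldsymbol u\rangle=(1+\beta^2)P(1-s)+D(\boldsymbol u)\,(s-F(\boldsymbol u)). \tag{5}$$

Take $s=F(\boldsymbol v)>F(\boldsymbol u)$ and subtract the same identity for $\boldsymbol v$:

$$\langle a(s),\boldsymbol u-\boldsymbol v\rangle=D(\boldsymbol u)\,(F(\boldsymbol v)-F(\boldsymbol u))\ge\beta^2P\,(F(\boldsymbol v)-F(\boldsymbol u)).\qquad\square$$

In the binary setting, [BEF⁺18] estimates $M'$ by perturbing the coordinates of $\boldsymbol e$ and solving for the admissible perturbations. The two candidate points obtained there can be read directly from (5).

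**Proposition 2.** *In the binary setting, put $f=F(\boldsymbol e)$ and*

$$c=(1+\beta^2)P(1-f),\qquad x(y)=\frac{c-fy}{1+\beta^2-f},\qquad y_0=\min(N,\,c/f),$$

*with $y_0=N$ if $f=0$. Then $M'\le\max\left\{x(0),\ \sqrt{x(y_0)^2+y_0^2}\right\}$.*

**Proof.** By (5), $F(\boldsymbol u)>f$ is equivalent to $\langle a(f),\boldsymbol u\rangle<c$. Such a profile satisfies $0\le u_2\le y_0$ and $0\le u_1\le x(u_2)$. It therefore lies in the convex hull of $(0,0)$, $(x(0),0)$, $(0,y_0)$ and $(x(y_0),y_0)$. The norm is convex, and among these four points it is largest at the second or the fourth. □

### 3.3 Comparison with earlier proofs

The proof in [BEF⁺18] follows the pattern of [PUG14] and compares the optimal values of two cost-sensitive problems. It has five steps:

1. bound the cost of a competing profile by Cauchy–Schwarz;
2. pass to minima over $\mathcal E(\mathcal H)$;
3. identify the minimum for the costs $a(t^\star)$, using the reduction in [PUG14, Proposition 4];
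4. apply Cauchy–Schwarz again, to the learned profile;
5. insert the resulting lemma and the Lipschitz constant of $a$ into (A).

Our proof compares only the two fixed profiles $\boldsymbol e$ and $\boldsymbol e^\star$, so steps 2 and 3 disappear. We never need to know that $\boldsymbol e^\star$ minimizes a cost. The two changes of cost and the Lipschitz estimate become a single bound on the slope of $\Delta$. That bound uses the nonnegativity of errors, which accounts for the smaller constant.

Our account of the proof in [BEF⁺19] is from memory. It uses the level sets of $F$ to derive an exact formula for a difference of F-measures, with $1/D(\boldsymbol e)$ in place of $\Phi$. It then changes the cost parameter, and treats the two directions of change through two auxiliary extremal problems. The quantity $d(\boldsymbol e)-d(\boldsymbol e^\star)$ already appears in that calculation, and the resulting bound is at least as tight as (4). We claim no numerical improvement over it. To reach (3) by that route, one must still compare $1/D(\boldsymbol e)$ with an arbitrary $\Phi$ satisfying (A), and then pass to norms. Section 3.1 needs neither the level sets, the exact formula, the two extremal problems, nor the comparison with $\Phi$.

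## 4 An equality case

The two constant classifiers show that the factor $1$ in the binary case of (4) is optimal.

**Proposition 3.** *For every $\beta>0$ and every binary sample with $0<P<1$, there are $\mathcal H$, $\boldsymbol e$ and $t\ne t^\star$ satisfying (A) and (B) with $\Phi=1/(\beta^2P)$ and $\varepsilon_1=0$, for which (4) is an equality.*

**Proof.** Let $\mathcal H$ consist of the always-negative and always-positive classifiers. Their profiles are $\boldsymbol e=(P,0)$ and $\boldsymbol e^\star=(0,N)$, so

$$F(\boldsymbol e)=0,\qquad t^\star=F(\boldsymbol e^\star)=\frac{(1+\beta^2)P}{1+\beta^2P},\qquad \|\boldsymbol e\|_2+M'=P+N=1.$$

Proposition 1 gives (A). At $t=(1+\beta^2)P$, both classifiers have cost $(1+\beta^2)PN$, so (B) holds with $\varepsilon_1=0$. Since $t-t^\star=\beta^2P\,t^\star>0$, both sides of (4) equal $t^\star$. □

This value of $t$ always gives positive costs, and it lies in $[0,1]$ whenever $P\le1/(1+\beta^2)$.

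## 5 Conclusion

The **CONE** bound follows from the fact that the cost gap between the learned profile and an F-optimal one is affine in the cost parameter. One hypothesis bounds this gap from above at $t$, the other bounds it from below at $t^\star$, and the norms of the two profiles control its slope. This proves the theorem of [BEF⁺18] under its original hypotheses, with the best possible constant in the binary setting.
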